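# Tilt Stability, Convexity and Curvature on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the tilt stability of a local minimizer of a lower semicontinuous function on a complete metric space. The perturbations range over any convex cone of Lipschitz functions that norms the space. Stability is equivalent to a second-order midpoint inequality, which in the Lipschitz case gives the exact modulus. For subsmooth functions and cones containing the distance functions, it is also equivalent to a slope error bound in which neither minimality nor uniqueness is presupposed. Stability of global minimizers under perturbations of all sizes forces the domain of the function to be geodesic. In particular, a complete metric space is CAT(0) if and only if, for every point $o$, the minimizers of $\frac12 d(\cdot,o)^2+g$ exist and depend nonexpansively on $g$ in some norming cone.

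**Keywords:** Tilt stability, slope, uniform convexity, minimax equality, Hadamard space, proximal point algorithm.

**2020 Mathematics Subject Classification:** 49J52, 49K40, 53C23, 90C31.

## 1. Introduction

Poliquin and Rockafellar [14] called a local minimizer tilt stable when it moves in a single-valued Lipschitz way under small linear perturbations of the objective. For prox-regular, subdifferentially continuous functions on $\mathbb R^n$, they characterized this property by the positivity of a generalized Hessian. It has since been related to uniform growth and to strong regularity of the subdifferential [7, 8, 10], also with nonlinear gauges [19, 20], and to variational strong convexity [3, 16]. All of these works use the linear structure of the space.

Ngai and Théra [12] introduced tilt stability on complete metric spaces, relative to a subspace of Lipschitz functions. They showed that it follows from uniform growth, and obtained the converse, under a condition on the gauge, when the subspace contains the distance functions. They also gave a sufficient slope condition, and proposed to study the links with regularity and with algorithms. The case in which the minimizer does not move at all is treated in [5].

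Our first aim is a second-order characterization on an arbitrary complete metric space. We allow the perturbations to form a convex cone, and require only that this cone recover the metric. Theorem 3.2 shows that the four stability notions of [12] are then equivalent to a single midpoint inequality, in which no perturbed problem has to be solved. Theorem 3.3 computes the Lipschitz modulus. Neither result assumes compactness, geodesics or prox-regularity. For cones containing the distance functions, we deduce local linear convergence of the proximal point algorithm with the optimal Euclidean factor.

Our second aim concerns slopes. For subsmooth functions and cones containing the distance functions, Theorem 4.2 shows that the slope condition of [12] is also necessary. It even follows from the corresponding estimate for the distance to the whole set of stationary points. Drusvyatskiy, Mordukhovich and Nghia [8] conjectured an implication of this kind for linear perturbations, and Ouyang and Milzarek [13] proved it for definable functions. Our theorem uses a larger class of perturbations, so it does not settle that conjecture.

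Our third aim is to determine which spaces carry globally stable problems. We show that global stability produces geodesics, and that it characterizes nonpositive curvature in the sense of Alexandrov (Theorems 5.1 and 5.2). We then identify the compact spaces that carry a real-valued globally stable function. Finally, on Hadamard spaces, we prove that local Lipschitz stability under convex perturbations amounts to the existence of a strongly convex model.

Two earlier ideas lie behind the proofs. One is the duality between continuity of minimizers and growth, due in linear spaces to Asplund and Rockafellar [1] and used in [19, 20]. The other is Ricceri's principle [15] that uniqueness of minimizers can replace convexity in a minimax theorem. We prove the versions we need, with completeness in place of compactness.

We end with notation. Throughout, $(X,d)$ is a complete metric space and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. We write $B[x,r]$ for a closed ball, $d_z=d(\cdot,z)$, and $H$ for the Hausdorff distance. Singletons are identified with points. For a function $u$ we put
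$$A_{xy}u=\tfrac12\big(u(x)+u(y)\big).$$
Additive constants do not affect minimizers, so a perturbation $g$ is measured by its Lipschitz constant $\|g\|$. A *gauge* is an increasing homeomorphism $\gamma$ of $\mathbb R_+$, and we always set $\beta(t)=t\gamma(t)$. The function $\beta$ need not be convex.

## 2. Perturbations and midpoints

**Definition 2.1.** Let $\mathcal C$ be a convex cone of Lipschitz functions on $X$ containing $0$, and put $\mathcal C_\delta=\{g\in\mathcal C:\|g\|\le\delta\}$. We call $\mathcal C$ *norming* if
$$d(x,y)=\sup_{g\in\mathcal C_1}\big(g(x)-g(y)\big)\qquad\text{for all }x,y\in X.$$

The dual of a Banach space is norming. On any metric space, so is the cone
$$\mathcal D=\Big\{\sum_{i=1}^n a_id_{z_i}:\ n\in\mathbb N,\ a_i\ge0,\ z_i\in X\Big\},$$
and so is every larger cone. This includes the subspaces of [12, Theorem 3.4(ii)], and the cone $\mathcal K$ of convex Lipschitz functions on a Banach or Hadamard space.

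Allowing cones matters. The function $x^2-\varepsilon|x|$ has two minimizers, so even $x^2$ fails to be tilt stable relative to a subspace containing the distance functions.

From now on, $\mathcal C$ is a norming cone. The *defect* of $m$ as a midpoint of $x$ and $y$ is
$$e(m;x,y)=\sup_{g\in\mathcal C_1}\big(g(m)-A_{xy}g\big).$$

**Lemma 2.2.** *The defect $e=e(m;x,y)$ has the following properties.*

(i) *It is $1$-Lipschitz in $m$, and $0\le e\le A_{xy}d_m$.*

(ii) *For all $z\in X$, one has $d(m,z)\le A_{xy}d_z+e$. Both $d(m,x)$ and $d(m,y)$ differ from $d(x,y)/2$ by at most $e$.*

(iii) *If $X$ is a Banach space and $\mathcal C\subset\mathcal K$, then $e=\|m-(x+y)/2\|$.*

**Proof.** Part (i) is immediate. For $g\in\mathcal C_1$,
$$g(m)-g(z)\le e+A_{xy}g-g(z)\le e+A_{xy}d_z.$$
Taking the supremum gives the first assertion of (ii). The second follows from the choices $z=x$ and $z=y$ and the triangle inequality.

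For (iii), put $m_0=(x+y)/2$. Convexity gives $e\le\|m-m_0\|$. Suppose $m\ne m_0$, and let $E$ be the span of $m-m_0$ and $x-y$. Take a unit vector $v\in E$ at which the norm of $E$ is differentiable, with derivative $j$. Applying (ii) with $z=m_0-Rv$ and letting $R\to\infty$, we get $e\ge j(m-m_0)$. Such vectors $v$ are dense in the unit sphere of $E$, and $j(v)=\|j\|=1$. Let $v$ tend to $(m-m_0)/\|m-m_0\|$. □

Thus a point of zero defect is a metric midpoint, and is a mean of $x$ and $y$ in the sense of Doss [6].

Let $B$ be a closed set on which $f$ is bounded below. For $g\in\mathcal C$, $\delta>0$ and $x,y\in B\cap\operatorname{Dom}f$, define
$$M(g)=\operatorname*{argmin}_B\,(f+g),\qquad \Delta_\delta(x,y)=A_{xy}f-\inf_{m\in B}\big\{f(m)+\delta e(m;x,y)\big\}.\tag{1}$$
The quantity $\Delta_\delta$ is a second difference of $f$ in which the midpoint constraint is penalized. The definition of $e$ gives
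$$\Delta_\delta(x,y)\le A_{xy}(f+g)-\inf_B(f+g)\qquad\text{for all }g\in\mathcal C_\delta.\tag{2}$$
The next proposition shows that stability closes the gap in (2).

**Proposition 2.3.** *Let $\theta$ be a gauge. Suppose that $M(g)\neq\emptyset$ and*
$$H(M(g),M(h))\le\theta(\|g-h\|)\qquad\text{for all }g,h\in\mathcal C_{2\delta}.$$
*Put $\Gamma_\delta(s)=\int_0^\delta(s-\theta(t))_+\,dt$. Then, for $g\in\mathcal C_\delta$, the set $M(g)$ is a singleton and*
$$(f+g)(x)\ge\min_B(f+g)+\Gamma_\delta\big(d(x,M(g))\big)\qquad\text{for all }x\in B.\tag{3}$$
*Moreover, for all $x,y\in B\cap\operatorname{Dom}f$,*
$$\Delta_\delta(x,y)=\inf_{g\in\mathcal C_\delta}\Big\{A_{xy}(f+g)-\min_B(f+g)\Big\}\ge\Gamma_\delta\big(d(x,y)/2\big).\tag{4}$$

**Proof.** Fix $g\in\mathcal C_\delta$, $u\in M(g)$, $x\in B$ and $h\in\mathcal C_1$, and put
$$p(t)=\min_B\big(f+g+t(h-h(x))\big),\qquad 0\le t\le\delta.$$
Let $0=t_0<\dots<t_N=T\le\delta$ and $\eta>0$. Choose $u_k\in M(g+t_kh)$ with $d(u_k,u)\le\theta(t_k)+\eta$. Testing $p(t_{k-1})$ at $u_k$ gives
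$$\frac{p(t_k)-p(t_{k-1})}{t_k-t_{k-1}}\ge h(u_k)-h(x)\ge h(u)-h(x)-\theta(t_k)-\eta.$$
Also $p(T)\le(f+g)(x)$. Sum over $k$, refine the partition, let $\eta\to0$, and take the supremum over $h$. This yields
$$(f+g)(x)-(f+g)(u)\ge\int_0^T\big(d(x,u)-\theta(t)\big)\,dt.$$
The supremum of the right side over $T$ is $\Gamma_\delta(d(x,u))$, which is positive for $x\ne u$. This proves uniqueness and (3).

Now fix $x,y$ and write
$$\tilde g=g-A_{xy}g,\qquad \varphi(g)=\min_B(f+\tilde g),\qquad v=\sup_{\mathcal C_\delta}\varphi\le A_{xy}f.$$
Given $t\in(0,1)$, choose $g\in\mathcal C_\delta$ with $\varphi(g)\ge v-t^2$, and let $m=M(g)$. For any $h\in\mathcal C_\delta$, put $g_t=(1-t)g+th$ and $m_t=M(g_t)$. Then
$$v\ge\varphi(g_t)=(f+\tilde g)(m_t)+t(\tilde h-\tilde g)(m_t)\ge v-t^2+t(\tilde h-\tilde g)(m_t).$$
Hence $(\tilde h-\tilde g)(m_t)\le t$. Since $d(m,m_t)\le\theta(2\delta t)$, we obtain
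$$f(m)+\tilde h(m)\le v+t+2\delta\theta(2\delta t).$$
The point $m$ does not depend on $h$, so the same bound holds for $f(m)+\delta e(m;x,y)$. Letting $t\to0$ gives $\Delta_\delta(x,y)\ge A_{xy}f-v$. Together with (2), this is the equality in (4).

The inequality in (4) follows by averaging (3) at $x$ and $y$, since $\Gamma_\delta$ is convex and nondecreasing. □

We shall use two elementary estimates. If $\theta(t)=c^{-1}\gamma^{-1}(t/c)$, then
$$\Gamma_\delta(s)\ge\beta(cs/2)\qquad\text{whenever }c\gamma(cs/2)\le\delta.\tag{5}$$
If $\theta(t)=\kappa t$, then
$$\Gamma_\delta(s)=s^2/(2\kappa)\qquad\text{whenever }s\le\kappa\delta.\tag{6}$$

## 3. Stability of local minimizers

Let $\bar x\in\operatorname{Dom}f$ be a local minimizer. In (1) we take a ball $B=B[\bar x,r]$ on which $\bar x$ minimizes $f$.

Suppose that $x,y\in B[\bar x,\rho]$ and $2\rho\le r$. If $d(m,\bar x)\ge2\rho$, then Lemma 2.2 gives $e(m;x,y)\ge\rho\ge e(\bar x;x,y)$. Consequently, *the infimum in* (1) *may be restricted to $B[\bar x,2\rho]$*. In particular, $\Delta_\delta$ does not depend on $r$ near $(\bar x,\bar x)$.

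**Definition 3.1.** The point $\bar x$ is *$(\mathcal C,\gamma)$-weak tilt stable* if there are $r,\delta,c>0$ such that $M$ has nonempty values on $\mathcal C_\delta$ and
$$c\gamma\big(cH(M(g),M(h))\big)\le\|g-h\|\qquad(g,h\in\mathcal C_\delta).\tag{7}$$
It is *$(\mathcal C,\beta)$-weak sharp stable* if the same holds with (7) replaced by
$$(f+g)(x)-\min_B(f+g)\ge c\beta\big(c\,d(x,M(g))\big)\qquad(g\in\mathcal C_\delta,\ x\in B).\tag{8}$$
The word "weak" is omitted when $M$ is single-valued on $\mathcal C_\delta$.

These notions are adapted from [12]. The constant inside the gauge can be removed whenever $\gamma(2t)=O(\gamma(t))$ as $t\to0$, for instance for powers.

**Theorem 3.2.** *For every norming cone $\mathcal C$ and every gauge $\gamma$, the following properties of a local minimizer $\bar x$ are equivalent:*

(i) *$(\mathcal C,\gamma)$-weak tilt stability;*

(ii) *$(\mathcal C,\gamma)$-tilt stability;*

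(iii) *$(\mathcal C,\beta)$-weak sharp stability;*

(iv) *$(\mathcal C,\beta)$-sharp stability;*

(v) *there are $\delta,c>0$ such that $\Delta_\delta(x,y)\ge c\beta(c\,d(x,y))$ for all $x,y\in\operatorname{Dom}f$ near $\bar x$.*

**Proof.** We first show that (8) implies (7), following [12, Theorem 3.4(i)]. For $u\in M(h)$ and $v\in M(g)$,
$$c\beta\big(c\,d(u,M(g))\big)\le(g-h)(u)-(g-h)(v)\le\|g-h\|\,d(u,v).$$
Taking the infimum over $v$ gives $c^2\gamma(c\,d(u,M(g)))\le\|g-h\|$. By symmetry, (7) follows with another constant. Hence (iv)⇒(iii)⇒(i) and (iv)⇒(ii)⇒(i).

The implication (i)⇒(v) follows from Proposition 2.3 and (5).

Assume that (v) holds on $B[\bar x,\rho]$, with $\rho\le r$, and put $b(t)=c\beta(ct)$. Taking $y=\bar x$ gives
$$f(x)-f(\bar x)\ge2b(d(x,\bar x))\qquad\text{on }B[\bar x,\rho].$$
Choose $0<\delta'\le\delta/2$ with $\delta'\rho<2b(\rho/8)$. Let $g\in\mathcal C_{\delta'}$ and $F=f+g$. Then $F>F(\bar x)$ on $B[\bar x,\rho]\setminus B[\bar x,\rho/8]$. By the localization above and (2),
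$$A_{xy}F\ge\inf_{B[\bar x,\rho]}F+b(d(x,y))\qquad\text{for }x,y\in B[\bar x,\rho/2].$$
Minimizing sequences in $B[\bar x,\rho/8]$ are therefore Cauchy. So $F$ has a unique minimizer $u$ on $B[\bar x,\rho]$, and $u\in B[\bar x,\rho/8]$. Taking $y=u$ proves (iv) with radius $\rho/2$. □

For $\gamma(t)=t$ we speak of *Lipschitz tilt stability*. Its *modulus* is the infimum of the Lipschitz constants of $M$ on $\mathcal C_\delta$, over all admissible $r$ and $\delta$. Define
$$\sigma(f,\bar x)=\sup_{\delta>0}\ \liminf_{\substack{x,y\to\bar x,\ x\ne y\\ x,y\in\operatorname{Dom}f}}\frac{8\Delta_\delta(x,y)}{d(x,y)^2},$$
with the conventions $\inf\emptyset=+\infty$ and $1/\infty=0$.

**Theorem 3.3.** *A local minimizer $\bar x$ is Lipschitz tilt stable relative to a norming cone if and only if $\sigma(f,\bar x)>0$. In that case the modulus equals $1/\sigma(f,\bar x)$.*

**Proof.** If $M$ is $\kappa$-Lipschitz near $0$, then (4) and (6) give $\sigma(f,\bar x)\ge1/\kappa$.

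Conversely, let $0<s<\sigma(f,\bar x)$. Choose $\delta$ and $\rho\le\min\{r,\delta/s\}$ such that $\Delta_\delta\ge sd^2/8$ on $B[\bar x,\rho]\cap\operatorname{Dom}f$. Take $\delta',g,F,u$ as in the preceding proof, with $b(t)=st^2/8$, and put
$$a=\inf\Big\{\frac{F(x)-F(u)}{d(x,u)^2}:\ 0<d(x,u)\le\rho/4\Big\}\ge0.$$
We claim that $a\ge s/2$. Suppose not, and take $x\in\operatorname{Dom}f$ with $0<\ell:=d(x,u)\le\rho/4$. Then $a\ell\le\delta/2$. For $m\in B[\bar x,\rho]$ and $e=e(m;x,u)$, we have
$$F(m)-F(u)+\tfrac\delta2e\ge a\ell^2/4.\tag{9}$$
Indeed, this is clear if $e\ge\ell/2$. Otherwise Lemma 2.2 gives $\ell/2-e\le d(m,u)\le\ell$, so the left side is at least $a(\ell/2-e)^2+a\ell e\ge a\ell^2/4$.

Since $\|g\|\le\delta/2$, we have $f(m)+\delta e\ge F(m)-A_{xu}g+\frac\delta2e$. By (9),
$$s\ell^2/8\le\Delta_\delta(x,u)\le\tfrac12\big(F(x)-F(u)\big)-a\ell^2/4.$$
Thus $a\ge a/2+s/4$, a contradiction.

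Finally, let $u=M(g)$ and $v=M(h)$ be the minimizers on $B[\bar x,\rho]$ for $g,h\in\mathcal C_{\delta'}$. Then $d(u,v)\le\rho/4$, and adding the two growth inequalities gives
$$s\,d(u,v)^2\le(g-h)(v)-(g-h)(u)\le\|g-h\|\,d(u,v).\tag{10}$$
So the modulus is at most $1/s$. □

For a $C^2$ function on $\mathbb R^n$ with linear perturbations, $\sigma(f,\bar x)$ is the least eigenvalue of $\nabla^2f(\bar x)$. On a Banach space, Lemma 2.2(iii) shows that all norming cones of convex functions define the same stability and the same modulus. In particular, classical tilt stability is stability relative to $\mathcal D$, and so is a purely metric property.

On any unbounded space, $\|\sum a_id_{z_i}\|=\sum a_i$. The defect associated with $\mathcal D$ is then
$$\sup_{z\in X}\big(d(m,z)-A_{xy}d_z\big),$$
which by Lemma 2.2(ii) is the smallest possible. On such a space, stability relative to any norming cone implies stability relative to $\mathcal D$.

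**Corollary 3.4.** *Suppose that $\mathcal D\subset\mathcal C$, that $M(0)=\bar x$, and that $M$ is single-valued and $\kappa$-Lipschitz on $\mathcal C_{2\delta}$, where $\kappa>0$. Let $\lambda>0$, and let $x_0\in B$ satisfy $d(x_0,\bar x)\le\delta\min\{\lambda,\kappa\}$. Then the iterates*
$$x_{k+1}=\operatorname*{argmin}_B\Big(f+\frac1{2\lambda}d_{x_k}^2\Big)$$
*exist and are unique, and*
$$f(x_{k+1})-f(\bar x)\le(1+\lambda/\kappa)^{-2}\big(f(x_k)-f(\bar x)\big).$$

**Proof.** Put $T=\delta\min\{1,\kappa/\lambda\}$, and let $x\in B$ satisfy $d(x,M(Td_x))\le\lambda T$. The point $x_0$ does so, by comparison with $\bar x$.

By continuity there is $t\in[0,T]$ such that $p=M(td_x)$ satisfies $d(x,p)=\lambda t$. We have $d_x^2/(2\lambda)\ge td_x-\lambda t^2/2$, with equality at $p$. Hence $p$ is the unique proximal point of $x$. The triangle inequality gives $M(Td_p)=p$, so the construction can be repeated from $p$.

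Apply (3) and (6), with $g=td_x$, at $x$ and at $\bar x$. Writing $D=d(p,\bar x)\le\kappa t$, we obtain
$$f(x)-f(p)\ge\lambda t^2+\frac{\lambda^2t^2}{2\kappa},\qquad f(p)-f(\bar x)\le tD-\frac{D^2}{2\kappa}\le\frac{\kappa t^2}2.$$
Eliminating $t^2$ gives the result. □

The factor is attained by $f(x)=x^2/(2\kappa)$ on $\mathbb R$.

## 4. Stability and regularity of the slope

In this section $\mathcal D\subset\mathcal C$. The strong slope [4] is
$$|\nabla f|(x)=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))_+}{d(x,y)}.$$
It is $+\infty$ off $\operatorname{Dom}f$, and $0$ at points of $\operatorname{Dom}f$ that are isolated in $X$. Let
$$S(g)=\{x:|\nabla(f+g)|(x)=0\}$$
be the set of stationary points of $f+g$. We use three immediate facts.

- Replacing $g$ by $h$ changes the slope by at most $\|g-h\|$.
- If $|\nabla(f+g)|(x)\le t$, then $x\in S(g+td_x)$.
- If $x\in S(g)$, then $x\in S(g+t(d_x+d_y))$ for all $y\in X$ and $t\ge0$, because $x$ minimizes $d_x+d_y$.

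**Definition 4.1.** The function $f$ is *$\mathcal C$-subsmooth around $\bar x$* if there are $r,\delta>0$ with the following property. For every $z\in B[\bar x,r]$ and $\varepsilon>0$ there is $\rho>0$ such that
$$(f+g)(y)\ge(f+g)(x)-\varepsilon d(x,y)\tag{11}$$
whenever $g\in\mathcal C_\delta$, $x\in S(g)\cap B[z,\rho]$ and $y\in B[z,\rho]$.

Suppose that $X$ is a Banach or Hadamard space and $\mathcal C\subset\mathcal K$. Then functions that are approximately convex along segments near $\bar x$, in the sense of [11], are subsmooth: take difference quotients at $x$ along $[x,y]$. On $\mathbb R^n$, so are functions that are prox-regular and subdifferentially continuous at $\bar x$ for $0$. Indeed, $x\in S(g)$ gives a vector $v\in\partial f(x)$ with $-v\in\partial g(x)$, and one adds the two subgradient inequalities.

**Theorem 4.2.** *Let $\mathcal D\subset\mathcal C$, let $\gamma$ be a gauge, and let $\bar x\in S(0)$. The following statements, each required for some $r,\delta>0$, are equivalent.*

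(i) *For each $g\in\mathcal C_\delta$ there is a point $x_g$ such that*
$$\gamma(d(x,x_g))\le|\nabla(f+g)|(x)\qquad\text{for all }x\in B[\bar x,r].$$

(ii) *The function $f$ is $\mathcal C$-subsmooth around $\bar x$, and for each $g\in\mathcal C_\delta$ the set $S(g)$ is nonempty and*
$$\gamma(d(x,S(g)))\le|\nabla(f+g)|(x)\qquad\text{for all }x\in B[\bar x,r].$$

(iii) *The function $f$ is $\mathcal C$-subsmooth around $\bar x$, the map $M$ associated with $B[\bar x,r]$ is single-valued on $\mathcal C_\delta$, $M(0)=\bar x$, and*
$$\gamma\big(d(M(g),M(h))\big)\le\|g-h\|\qquad\text{for all }g,h\in\mathcal C_\delta.$$

Statement (i) is the slope condition of [12, Theorem 3.6]. The gauge is the same in all three statements, so no constant is lost.

**Proof.** We write $B_R=B[\bar x,R]$.

*(ii)⇒(i).* Take $r,\delta$ valid for both hypotheses, and put $T=\delta/3$. Choose $R\le r$ such that (11) holds on $B_R$ with $\varepsilon=T/2$. We claim that $S(g)\cap B_{R/10}$ has at most one point when $g\in\mathcal C_T$.

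Suppose that it contains $x\ne y$. Put $\ell=d(x,y)$ and
$$g_s=g+(T-s)d_x+(T+s)d_y\in\mathcal C_\delta,\qquad0\le s\le T.$$
Then $x\in S(g_0)$. Let $w\in S(g_s)$ and $D=d(w,y)$. Suppose that $w$ and $y$ lie in a ball on which (11) holds. Adding that inequality for $g_s$ at $w$ to the one for $g$ at $y$, we get
$$(T-s)\big(d(w,x)-\ell\big)+(T+s)D\le2\varepsilon D.\tag{12}$$

First take $\varepsilon=T/2$ and use $d(w,x)\ge D-\ell$. Then (12) gives $TD\le2(T-s)\ell$. Therefore
$$S(g_s)\cap B_R\subset B_{R/2},\qquad S(g_T)\cap B_R\subset\{y\}.\tag{13}$$

Next fix $s_0\in(0,T)$ with $2s_0<\gamma(\ell)$. Apply Definition 4.1 at $z=y$ with $\varepsilon=s_0/2$, obtaining a radius $\rho\le R/2$. Since $d(w,x)\ge\ell-D$, inequality (12) gives $2sD\le s_0D$. Therefore
$$S(g_s)\cap B[y,\rho]\subset\{y\}\qquad\text{for }s_0\le s\le T.\tag{14}$$

The slope of $f+g_{s_0}$ at $x$ is at most $2s_0$. By (ii), there is $w_0\in S(g_{s_0})$ with $d(w_0,x)<\ell$. Thus $w_0\in B_R\setminus\{y\}$.

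Choose $s_0<s_1<\dots<s_N=T$ with $2(s_{k+1}-s_k)<\gamma(\rho)$. Given $w_k\in S(g_{s_k})\cap B_R$ different from $y$, condition (ii) supplies $w_{k+1}\in S(g_{s_{k+1}})$ with $d(w_{k+1},w_k)<\rho$. This point lies in $B_R$ by (13). It differs from $y$, because $d(w_k,y)>\rho$ by (14). The final point $w_N$ contradicts (13), and the claim is proved.

Now let $\|g\|<\min\{T,\gamma(R/40)\}$. Applying (ii) at $\bar x$ gives $x_g\in S(g)\cap B_{R/40}$. By the claim, $d(x,S(g))=d(x,x_g)$ for $x\in B_{R/40}$. This proves (i).

*(i)⇒(iii).* We start with an observation modelled on the proof of [12, Theorem 3.6]. Let $g\in\mathcal C_\delta$ and $R\le r$. Suppose that $f+g$ is bounded below on $B_R$ and that
$$\{w\in B_R:(f+g)(w)\le(f+g)(\bar x)\}\subset B_{R/2}.\tag{15}$$
Ekeland's principle [9] gives a minimizing sequence in this set whose slopes tend to $0$. By (i) it converges to $x_g$, which is therefore a minimizer on $B_R$. Every minimizer is stationary, so $x_g$ is the only one.

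Put $T=\delta/2$. Since $\bar x\in S(0)$, there is $R\le r$ with $f\ge f(\bar x)-Td_{\bar x}$ on $B_R$. For $y\in B_{R/4}$, take $g=T(d_{\bar x}+d_y)$. A point $w$ in the left side of (15) satisfies $d(w,y)\le d(\bar x,y)$, so (15) holds. Also $\bar x\in S(g)$, whence $x_g=\bar x$. Since $g(y)=g(\bar x)$, we obtain $f(y)\ge f(\bar x)$. Thus $\bar x$ minimizes $f$ on $B_{R/4}$.

For $x\in B_{R/8}$ and $\ell=d(x,\bar x)>0$, we have $f(x)-f(\bar x)\ge\beta(\ell/2)$. Otherwise Ekeland's principle on $B_{R/4}$ would give a point $w$ with $d(w,x)\le\ell/2$ and
$$|\nabla f|(w)<\gamma(\ell/2)\le\gamma(d(w,\bar x)),$$
contrary to (i) for $g=0$. It follows that (15) holds with radius $R/8$ whenever $g\in\mathcal C_\delta$ and $2\|g\|\le\gamma(R/32)$. For such $g$ and $h$, the unique minimizers on $B_{R/8}$ are $x_g$ and $x_h$, and
$$\gamma(d(x_h,x_g))\le|\nabla(f+g)|(x_h)\le\|g-h\|.$$
Every point of $S(g)\cap B_{R/8}$ equals $x_g$. So (11) holds on this ball with $\varepsilon=0$, and $f$ is subsmooth.

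*(iii)⇒(i).* Take $r,\delta$ as in (iii), decreasing $\delta$ to fit Definition 4.1. Choose $R\le r$ such that (11) holds on $B_R$ with $\varepsilon=\delta/2$, and put $\delta'=\min\{\delta/2,\gamma(R/3)\}$. We claim that
$$S(g)\cap B_{R/3}\subset\{M(g)\}\qquad\text{for }g\in\mathcal C_{\delta'}.\tag{16}$$

Let $x$ belong to the left side, and put $F=f+g$ and $u=M(g)\in B_{R/3}$. By (11), $F+\varepsilon d_x\ge F(x)$ on $B_R$. For $w\in B_r\setminus B_R$ we have $d(w,x)\ge d(u,x)$, and so
$$F(w)+\varepsilon d(w,x)\ge F(u)+\varepsilon d(u,x)\ge F(x).$$
Thus $x=M(g+\varepsilon d_x)$. By continuity, there is a least $t_*\ge0$ with $x=M(g+t_*d_x)$.

If $t_*>0$, the points $w_t=M(g+td_x)\ne x$ converge to $x$ as $t\uparrow t_*$, and $F(x)-F(w_t)\ge t\,d(x,w_t)$. This contradicts $x\in S(g)$. Hence $t_*=0$, which proves (16).

Now restrict $x\in B_{R/3}$ and $g\in\mathcal C_{\delta'/2}$ to neighborhoods of $\bar x$ and $0$ on which $\gamma(d(x,M(g)))\le\delta'/2$. Let $s=|\nabla(f+g)|(x)$. If $s>\delta'/2$, the estimate in (i) holds with $x_g=M(g)$. Otherwise $x\in S(g+sd_x)$, so (16) gives $x=M(g+sd_x)$. Then (iii) gives $\gamma(d(x,M(g)))\le s$. □

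Subsmoothness cannot be dropped from (ii). For the indicator function of $\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$, every $S(g)$ is dense in the domain. The slope estimate in (ii) therefore holds, although $0$ is not an isolated minimizer.

## 5. Stability and curvature

We now allow perturbations of all sizes, relative to an arbitrary norming cone. In Theorems 5.1–5.3 we take $B=X$.

**Theorem 5.1.** *Let $f$ be bounded below, let $\mathcal C$ be norming, and let $\gamma$ be a gauge. The following statements, each required for some $c>0$, are equivalent.*

(i) *The map $M$ has nonempty values on $\mathcal C$, and* (7) *holds for all $g,h\in\mathcal C$.*

(ii) *With $b(t)=c\beta(ct)$, for all $x,y\in\operatorname{Dom}f$ there is a point $m$ such that*
$$g(m)\le A_{xy}g\quad\text{for all }g\in\mathcal C,\qquad f(m)\le A_{xy}f-b(d(x,y)).\tag{17}$$

*In that case $M$ is single-valued, and any $x,y\in\operatorname{Dom}f$ are joined by a geodesic $\xi:[0,1]\to\operatorname{Dom}f$ with*
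$$d(\xi(t),z)\le(1-t)d(x,z)+t\,d(y,z)\qquad(z\in X,\ 0\le t\le1).\tag{18}$$
*Furthermore, for $\kappa>0$, the map $M$ has nonempty values and is $\kappa$-Lipschitz on $\mathcal C$ for the distance $H$ if and only if* (ii) *holds with $b(t)=t^2/(8\kappa)$.*

**Proof.** Assume (i), and fix $x,y\in\operatorname{Dom}f$. Proposition 2.3 applies for every $\delta$, so $M$ is single-valued. In the notation of its proof, the numbers
$$v_n=\inf_X\big(f+n\,e(\cdot;x,y)\big)=\sup_{\mathcal C_n}\varphi$$
increase to a limit $v\le A_{xy}f-\sup_n\Gamma_n(d(x,y)/2)$. Choose $g_n\in\mathcal C_n$ and $m_n\in X$ with
$$\varphi(g_n)\ge v_n-1/n,\qquad f(m_n)+n\,e(m_n;x,y)\le v+1/n.$$
For $k\ge n$, inequality (3) gives
$$\Gamma_1\big(d(m_k,M(g_n))\big)\le(f+\tilde g_n)(m_k)-\varphi(g_n)\le v-v_n+2/n.$$
Hence $(m_k)$ is Cauchy. Its limit $m$ satisfies $f(m)\le v$. It also satisfies $e(m;x,y)=0$, because $f$ is bounded below. Now (5) gives (ii). In the $\kappa$-Lipschitz case, (6) gives $b(t)=t^2/(8\kappa)$.

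Conversely, assume (ii). For fixed $y\in\operatorname{Dom}f$,
$$f(x)\ge2\inf f-f(y)+2b(d(x,y)).$$
Since $b$ is superlinear, $F=f+g$ is bounded below for every $g\in\mathcal C$. By (17), $A_{xy}F\ge\inf F+b(d(x,y))$. As in Theorem 3.2, $F$ has a unique minimizer $u$, inequality (8) holds, and (i) follows.

Suppose that $b(t)=t^2/(8\kappa)$, and put $a=\inf_{x\ne u}(F(x)-F(u))/d(x,u)^2$. The point $m$ associated with $x$ and $u$ satisfies $d(m,u)=d(x,u)/2$. So (17) yields $a\ge a/2+1/(4\kappa)$, and therefore $a\ge1/(2\kappa)$. The computation (10) shows that $M$ is $\kappa$-Lipschitz.

Finally, define $\xi$ at dyadic times by repeatedly choosing points as in (17). By Lemma 2.2(ii) these are midpoints, so $\xi$ extends by completeness to a geodesic. Induction gives (18) and $f(\xi(t))\le(1-t)f(x)+tf(y)$ at dyadic times. Both inequalities pass to the limit. □

Property (18) is the convexity introduced by Takahashi [18]. The sharp constant in Theorem 5.1 also lets us detect curvature.

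Recall that a complete metric space is CAT(0), or a *Hadamard space*, if and only if for all $x,y$ there is a point $m$ such that
$$d(o,m)^2\le\tfrac12d(o,x)^2+\tfrac12d(o,y)^2-\tfrac14d(x,y)^2\tag{19}$$
for every $o\in X$. Such a space is uniquely geodesic, and its distance functions are convex [2, 17].

**Theorem 5.2.** *For a complete metric space $X$, the following are equivalent.*

(i) *The space $X$ is CAT(0).*

(ii) *For every $o\in X$ there is a norming cone $\mathcal C$, possibly depending on $o$, such that the sets $M_o(g)=\operatorname{argmin}_X(\frac12d_o^2+g)$ are nonempty and*
$$H(M_o(g),M_o(h))\le\|g-h\|\qquad\text{for all }g,h\in\mathcal C.$$

(iii) *Statement* (ii) *holds with $\mathcal C=\mathcal D$.*

**Proof.** Theorem 5.1 with $\kappa=1$ gives (i)⇒(iii), and (iii)⇒(ii) is trivial.

Assume (ii). For all $o,x,y$, Theorem 5.1 gives a midpoint $m$ of $x$ and $y$ that satisfies (19). It remains to show that $m$ does not depend on $o$.

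By Lemma 2.2(ii), $g(m)\le A_{xy}g$ for every $g\in\mathcal D$. Thus each function $\frac12d_o^2$ satisfies Theorem 5.1(ii) relative to $\mathcal D$. In particular, with $\ell=d(x,y)$, the function $\frac12d_x^2+\frac\ell2d_y$ has exactly one minimizer. But
$$\tfrac12d_x^2+\tfrac\ell2d_y\ge\tfrac12d_x^2+\tfrac\ell2(\ell-d_x)\ge\tfrac38\ell^2,$$
with equality at every midpoint of $x$ and $y$. The midpoint is therefore unique. □

For compact spaces, the convexity obtained in Theorem 5.1 is also sufficient for the existence of a stable function.

**Theorem 5.3.** *Let $X$ be compact. There exist a norming cone, a gauge and a real-valued lower semicontinuous function satisfying Theorem* 5.1(i) *if and only if, for all $x,y\in X$, there is a point $m$ with*
$$d(m,z)\le\tfrac12d(x,z)+\tfrac12d(y,z)\qquad\text{for all }z\in X.\tag{20}$$
*One can then take the cone $\mathcal D$ and a Lipschitz function. If $X$ also has finite upper box dimension, the gauge can be taken to be a power.*

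**Proof.** Necessity follows from (18). For sufficiency we adapt the classical sum-of-squares construction of strictly convex functions.

Assume that $\operatorname{diam}X\le1$. Let $N_k$ be a $2^{-k}$-net of least cardinality, and consider the Lipschitz function
$$f=\sum_{k\ge1}\frac{2^{-k}}{|N_k|}\sum_{z\in N_k}d_z^2.$$
By (20),
$$d_z(m)^2\le A_{xy}(d_z^2)-\tfrac14\big(d_z(x)-d_z(y)\big)^2.$$
For $\ell=d(x,y)>0$, let $k=k(\ell)$ satisfy $\ell/8<2^{-k}\le\ell/4$. Some $z\in N_k$ has $d(x,z)\le\ell/4$, and then $d_z(y)-d_z(x)\ge\ell/2$. Hence
$$f(m)\le A_{xy}f-\ell\,q(\ell),\qquad q(\ell)=\frac{\ell^2}{128\,|N_{k(\ell)}|}.$$
The function $q$ is positive and nondecreasing on $(0,1]$. Its primitive vanishing at $0$ lies below it there and extends to a gauge. Theorem 5.1 now applies with $\mathcal C=\mathcal D$. If $|N_k|=O(2^{kp})$, then $q$ dominates a multiple of $\ell^{p+2}$, which gives the last assertion. □

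We return to local stability. On $\mathbb R^n$, tilt stability together with prox-regularity is equivalent to variational strong convexity [16], by a theorem of Gfrerer; see [3, Theorem 2.2]. We show that on any Hadamard space, tilt stability under convex perturbations already produces a strongly convex model.

Write $x\#y$ for the midpoint. A continuous function $u$ is *$s$-strongly convex* if
$$u(x\#y)\le A_{xy}u-\tfrac s8d(x,y)^2.$$

**Theorem 5.4.** *Let $X$ be a Hadamard space, let $\mathcal C=\mathcal K$, let $\bar x$ be a local minimizer of $f$, and let $s>0$. The following are equivalent.*

(i) *The point $\bar x$ is Lipschitz tilt stable with modulus less than $1/s$.*

(ii) *There are $s'>s$, $\rho,\varepsilon>0$ and a continuous $s'$-strongly convex function $\hat f\le f$ on $B[\bar x,\rho]$, minimal at $\bar x$, such that*
$$\hat f(x)=f(x)\qquad\text{whenever }d(x,\bar x)<\rho\text{ and }|\nabla\hat f|(x)<\varepsilon.$$

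**Proof.** We use the following facts from [2, 17]. The distance to a segment is convex, the projection onto it is nonexpansive, and
$$\begin{aligned}d(x\#y,p\#q)&\le\tfrac12d(x,p)+\tfrac12d(y,q),\\ d(x\#y,p\#q)^2&\le\tfrac12d(x,p)^2+\tfrac12d(y,q)^2-\tfrac14\big(d(x,y)-d(p,q)\big)^2.\end{aligned}\tag{21}$$

Let $m'$ be the projection of $m$ onto $[p,q]$, and let $e=e(m;p,q)$. Testing $e$ with $d(\cdot,[p,q])$ gives $d(m,m')\le e$. By Lemma 2.2(ii), both $d(m',p)$ and $d(m',q)$ are at most $d(p,q)/2+e$. Therefore $d(m,p\#q)\le2e$.

Assume (i), and choose $s<s_1<\sigma(f,\bar x)$, as Theorem 3.3 permits. By the last estimate and the localization of Section 3, there is $\delta>0$ such that, for all small $\rho\le r/4$,
$$\inf_{m\in B[\bar x,4\rho]}\big\{f(m)+\delta d(m,p\#q)\big\}\le A_{pq}f-\tfrac{s_1}8d(p,q)^2\tag{22}$$
whenever $p,q\in B[\bar x,2\rho]\cap\operatorname{Dom}f$.

Choose $\lambda>0$ with $s':=s_1/(1+\lambda s_1)>s$. Put $\varepsilon=\delta/2$, and take $\rho$ so small that $5\rho\le\lambda\varepsilon$. Define
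$$\psi(t)=\varepsilon t+\frac{t^2}{2\lambda},\qquad \hat f(x)=\inf_{p\in B[\bar x,r]}\big\{f(p)+\psi(d(x,p))\big\}.$$
On $B[\bar x,\rho]$, the function $\hat f$ is continuous, is at most $f$, and is minimal at $\bar x$. Comparison with $p=\bar x$ shows that only points $p\in B[\bar x,2\rho]$ matter.

Let $x,y\in B[\bar x,\rho]$, and let $p,q,m$ be as in (22). Since $\psi$ is $\delta$-Lipschitz on $[0,5\rho]$,
$$\hat f(x\#y)\le f(m)+\delta d(m,p\#q)+\psi\big(d(x\#y,p\#q)\big).$$
By (21) and (22),
$$\begin{aligned}\hat f(x\#y)\le{}&\tfrac12\big[f(p)+\psi(d(x,p))\big]+\tfrac12\big[f(q)+\psi(d(y,q))\big]\\&-\tfrac18\Big[s_1d(p,q)^2+\tfrac1\lambda\big(d(x,y)-d(p,q)\big)^2\Big].\end{aligned}$$
The last bracket is at least $s'd(x,y)^2$. Taking the infimum over $p$ and $q$ proves strong convexity.

Suppose that $d(x,\bar x)<\rho$ and $\hat f(x)<f(x)$. By lower semicontinuity, a minimizing sequence $(p_n)$ for $\hat f(x)$ eventually stays a fixed positive distance from $x$. Moving a small distance $t$ from $x$ toward $p_n$ decreases $\psi(d(\cdot,p_n))$ by at least $\varepsilon t$. For large $n$, it therefore decreases $\hat f$ by at least $\varepsilon t-t^2$. Thus $|\nabla\hat f|(x)\ge\varepsilon$, which proves (ii).

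Conversely, assume (ii). By Theorem 5.1, applied on $B[\bar x,\rho]$, the minimizer $u_g$ of $\hat f+g$ is unique and $(1/s')$-Lipschitz in $g$, with $u_0=\bar x$. For small $g$ we have $d(u_g,\bar x)<\rho$ and $|\nabla\hat f|(u_g)\le\|g\|<\varepsilon$. Hence $\hat f(u_g)=f(u_g)$. Since $\hat f\le f$, the point $u_g$ is also the unique minimizer of $f+g$ on the ball. □

## 6. Concluding remarks and perspectives

Relative to a norming cone, tilt stability is uniform convexity along approximate midpoints. Under global stability these midpoints become exact, so that stability restricts the space as well as the function.

We leave three questions open. First, when can the Hölder stability of Theorem 5.3 be improved to Lipschitz stability? Second, does Theorem 5.4 extend to spaces with a positive upper curvature bound? Third, on which singular Hadamard spaces do $\mathcal D$ and $\mathcal K$ define the same local stability, as they do on Banach spaces?

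## References

[1] E. Asplund, R. T. Rockafellar: *Gradients of convex functions*, Trans. Amer. Math. Soc. 139 (1969) 443–467.

[2] M. Bačák: *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin (2014).

[3] M. Benko, R. T. Rockafellar: *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796 (2026).

[4] E. De Giorgi, A. Marino, M. Tosques: *Problems of evolution in metric spaces and maximal decreasing curve*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) 68 (1980) 180–187.

[5] A. Domínguez Corella: *On the geometry of sharp minima*, arXiv:2605.24766 (2026).

[6] S. Doss: *Sur la moyenne d'un élément aléatoire dans un espace distancié*, Bull. Sci. Math. 73 (1949) 48–72.

[7] D. Drusvyatskiy, A. S. Lewis: *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim. 23 (2013) 256–267.

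[8] D. Drusvyatskiy, B. S. Mordukhovich, T. T. A. Nghia: *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Analysis 21 (2014) 1165–1192.

[9] I. Ekeland: *On the variational principle*, J. Math. Anal. Appl. 47 (1974) 324–353.

[10] B. S. Mordukhovich, T. T. A. Nghia: *Second-order characterizations of tilt stability with applications to nonlinear programming*, Math. Program. 149 (2015) 83–104.

[11] H. V. Ngai, D. T. Luc, M. Théra: *Approximate convex functions*, J. Nonlinear Convex Anal. 1 (2000) 155–176.

[12] H. V. Ngai, M. Théra: *Nonlinear sharp minimum and the stability of a local minimum on metric spaces*, J. Convex Analysis 31 (2024) 1213–1226.

[13] W. Ouyang, A. Milzarek: *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164 (2026).

[14] R. A. Poliquin, R. T. Rockafellar: *Tilt stability of a local minimum*, SIAM J. Optim. 8 (1998) 287–299.

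[15] B. Ricceri: *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl. 2 (2017) 99–152.

[16] R. T. Rockafellar: *Variational convexity and the local monotonicity of subgradient mappings*, Vietnam J. Math. 47 (2019) 547–561.

[17] K.-T. Sturm: *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. 338 (2003) 357–390.

[18] W. Takahashi: *A convexity in metric space and nonexpansive mappings, I*, Kōdai Math. Sem. Rep. 22 (1970) 142–149.

[19] X. Y. Zheng, K. F. Ng: *Hölder stable minimizers, tilt stability, and Hölder metric regularity of subdifferentials*, SIAM J. Optim. 25 (2015) 416–438.

[20] X. Y. Zheng, J. Zhu: *Stable well-posedness and tilt stability with respect to admissible functions*, ESAIM Control Optim. Calc. Var. 23 (2017) 1397–1418.
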